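# Federated Q-Learning as a Moving Average: A Short Proof of Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Q-learning, $K$ agents update local Q-tables from their own samples and a server averages the tables periodically. Woo, Joshi and Chi proved that this yields a linear speedup even when the agents cover the state-action space only jointly. With importance averaging, $\widetilde O\big(1/(K\mu_{\mathsf{avg}}(1-\gamma)^5\varepsilon^2)\big)$ Markovian samples per agent suffice for accuracy $\varepsilon$, up to a burn-in cost. Here $\mu_{\mathsf{avg}}$ is the smallest entry of the average stationary distribution.

We give a short proof of this theorem and of its two companions, for equal averaging and for synchronous sampling. The main observation is that the importance-weighted average of the agents' noise, tracked at every iteration, is a moving average with predictable step sizes. Hoeffding's lemma and convexity then bound it. The proof also strengthens the results. It allows longer synchronization periods, and it shows that equal averaging attains the same sample complexity, without the heterogeneity factor in the earlier bound.

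**Keywords:** federated Q-learning, periodic averaging, sample complexity, linear speedup, exponential moments

## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates the optimal action values of a Markov decision process (MDP) directly from sampled transitions. When samples are slow to collect, several agents can gather them in parallel and exchange only their estimates. Ideally, $K$ agents each need a $1/K$ fraction of the samples, and none has to explore the whole environment. This paper gives an elementary proof that periodic averaging achieves both.

### 1.1 Federated Q-learning: prior art and limitations

Khodadadian et al. (2022) established a linear speedup under Markovian sampling when every agent visits every state-action pair. Woo, Joshi and Chi (2023), cited below as WJC, sharpened the bound and required only joint coverage. Their main result, Theorem 3, concerns *importance averaging*, which favors the agents that visited a pair more often. Their Theorem 2 treats equal averaging and pays an extra heterogeneity factor $C_{\mathsf{het}}\in[1,K]$. Their Theorem 1 treats synchronous sampling. All numbering and comparisons refer to the arXiv revision of December 2023.

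The analysis of WJC unrolls the error into a weighted sum over past samples. This creates two difficulties.

- *Weights that depend on the future.* The weight of a sample depends on later visit counts, so the noise sum is not a martingale. WJC split time into blocks, clip the weights, build a net for the future-dependent factors, and apply Freedman's inequality over the net. They do this separately for each averaging rule. *Can the noise be bounded without unrolling it?*
- *Drift of the local tables.* The movement of each Q-table between synchronizations needs further recursions. These impose $\eta\tau\lesssim1-\gamma$ on the learning rate $\eta$ and the period $\tau$. *Is this analysis necessary?*

### 1.2 Summary of contributions

- *One short proof for all three algorithms.* We subtract a linear noise process from the error. The remainder contracts pathwise, simultaneously for all agents, so the drift of the Q-tables never has to be estimated. The noise is bounded by a one-step inequality for its exponential moment. Apart from basic MDP theory, the only results we quote are Hoeffding's lemma and the geometric decay of distance to stationarity.
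- *Stronger guarantees.* Theorems 1 and 2 imply all three theorems of WJC (Corollary 3) and drop the condition $\eta\tau\lesssim1-\gamma$. For equal averaging they also remove the factor $C_{\mathsf{het}}$ and the lower bound on $\tau$.

| Task | WJC | This paper |
|---|---|---|
| Noise, importance averaging | blocks, clipping, a net, Freedman's inequality | one-step moment inequality (Lemma 2) |
| Noise, equal averaging | a second net and a union bound over visit patterns | deterministic comparison (Lemma 3) |
| Drift of local Q-tables | separate recursions and concentration bounds | not needed |
| Visit counts | Bernstein's inequality for the product chain | Chernoff's method (Lemma 4) |

*Table 1: The ingredients of the two analyses.*

### 1.3 Related work

**Analysis of single-agent Q-learning.** Separating a linear noise process from a contracting remainder is a classical device, used by Tsitsiklis (1994) and, with finite-time epochs, by Even-Dar and Mansour (2003). Our decomposition is closest to that of Wainwright (2019), who evaluates the noise at the optimal Q-function. Bravo and Cominetti (2024) and Chandak (2026) use related noise averaging for general stochastic approximation. Drift inequalities for exponential moments are also classical (Hajek, 1982), and Chen et al. (2025) apply exponential moments to contractive iterations.

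Qu and Wierman (2020) meet future-dependent weights for a single agent and remove them by a pathwise comparison. Lemma 4 borrows their device of conditioning on the history slightly more than a mixing time earlier. It combines the resulting subsequences by convexity, as in Hoeffding (1963).

**Distributed and federated RL.** Tracking a virtual average between synchronizations is standard for local SGD (Stich, 2019), and WJC do so in the synchronous case. The cancellation produced by importance weights at the end of a round already appears in their decomposition. Our step is to use that cancellation at every iteration and combine it with an exponential moment, which makes decoupling unnecessary.

Later work studies communication complexity (Salgia and Chi, 2024), average rewards (Jiao et al., 2026), and adversarial agents (Maity and Mitra, 2026). The last of these allows partial coverage, but for a different algorithm that freezes the Q-table within each round. We are not aware of an earlier short proof of the asynchronous theorems of WJC.

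**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|$ for the $\ell_\infty$ norm. Operations on tables are entrywise. The notation $\widetilde O$ hides logarithmic factors.

## 2 Model and background

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, deterministic rewards $r\in[0,1]$, and discount factor $\gamma\in[0,1)$. Write $x=(s,a)$ for an element of $\mathcal X=\mathcal S\times\mathcal A$, and let $H=1/(1-\gamma)$. The optimal Q-function is the unique solution of

$$
Q^\star(x)=r(x)+\gamma PV^\star(x),\qquad V^\star(s)=\max_aQ^\star(s,a),\tag{1}
$$

where $PV(x)=\sum_{s'}P(s'\mid x)V(s')$. It satisfies $0\le Q^\star\le H$ (Puterman, 1994).

Throughout, $K$ agents run for $T$ iterations with learning rate $\eta\in(0,1]$ and integer synchronization period $\tau\ge1$. All start from the same table $Q_0$ with $0\le Q_0\le H$. Agent $k$ holds a table $Q_t^k$, and $V_t^k(s)=\max_aQ_t^k(s,a)$. We fix $\delta\in(0,1)$ and $\varepsilon\in(0,H]$, and set

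$$
L=\log\frac{9|\mathcal X|KT^2}{\delta},\qquad \Lambda=\log\frac{3}{(1-\gamma)\varepsilon}.
$$

Both are at least $1$.

## 3 Federated synchronous Q-learning: algorithm and theory

### 3.1 Problem setting

At each iteration $t\ge0$, each agent $k$ draws a next state $s_{t+1}^k(x)\sim P(\cdot\mid x)$ for every $x\in\mathcal X$. All draws are independent.

### 3.2 Algorithm description

Let $I_t^k(x)\in\{0,1\}$ indicate whether agent $k$ updates entry $x$ at iteration $t$. An iteration has two parts.

1. *Local updates.* Each agent computes
$$
Q_{t+1/2}^k(x)=\big(1-\eta I_t^k(x)\big)Q_t^k(x)+\eta I_t^k(x)\Big(r(x)+\gamma V_t^k\big(s_{t+1}^k(x)\big)\Big).\tag{2}
$$
2. *Periodic averaging.* For nonnegative weights with $\sum_j\alpha_{t+1}^j(x)=1$,
$$
Q_{t+1}^k=\begin{cases}\sum_{j=1}^K\alpha_{t+1}^jQ_{t+1/2}^j&\text{if }\tau\text{ divides }t+1,\\ Q_{t+1/2}^k&\text{otherwise.}\end{cases}\tag{3}
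$$

The output $Q_T$ is an entrywise convex combination of $Q_T^1,\dots,Q_T^K$. The algorithm FedSynQ of WJC takes $I_t^k\equiv1$ and $\alpha_t^k\equiv1/K$.

### 3.3 Performance guarantee

**Theorem 1 (FedSynQ).** *Suppose that*

$$
\tau\le1+\frac1{\eta K},\qquad \eta\le\frac{K(1-\gamma)^4\varepsilon^2}{1350L},\qquad T\ge\frac{12\Lambda}{(1-\gamma)\eta}.
$$

*Then $\|Q_T-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$.*

**Linear speedup.** For small $\varepsilon$, the largest permitted $\eta$ gives $\widetilde O\big(|\mathcal S||\mathcal A|/(K(1-\gamma)^5\varepsilon^2)\big)$ samples per agent.

## 4 Federated asynchronous Q-learning: algorithm and theory

### 4.1 Problem setting

The agents now generate independent trajectories $x_t^k=(s_t^k,a_t^k)$ from arbitrary initial states. Agent $k$ follows a fixed behavior policy $\pi^k$, so that $a_t^k\sim\pi^k(\cdot\mid s_t^k)$ and $s_{t+1}^k\sim P(\cdot\mid x_t^k)$.

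**Assumption 1.** Each chain $(x_t^k)_{t\ge0}$ is uniformly ergodic. Its stationary distribution $\mu^k$ may have zero entries.

**Key parameters.** Let $t_{\mathsf{mix}}\ge1$ be the largest of the $K$ mixing times, each defined by worst-case total variation distance $1/4$. Put

$$
\mu_{\mathsf{avg}}=\min_x\frac1K\sum_k\mu^k(x),\qquad
C_{\mathsf{het}}=\max_{k,x}\frac{K\mu^k(x)}{\sum_j\mu^j(x)},\qquad
b=t_{\mathsf{mix}}\Big\lceil\log_2\frac2{\mu_{\mathsf{avg}}}\Big\rceil .
$$

The only coverage requirement is $\mu_{\mathsf{avg}}>0$.

### 4.2 Algorithm description

The asynchronous algorithms of WJC run (2)–(3) with $I_t^k(x)=\mathbf 1\{x_t^k=x\}$ and $s_{t+1}^k(x)=s_{t+1}^k$. Define the visit counts

$$
N_{u,v}^k=\sum_{u\le t<v}I_t^k,\qquad \bar N_{u,v}=\frac1K\sum_kN_{u,v}^k.
$$

FedAsynQ-EqAvg uses equal weights $\alpha_t^k\equiv1/K$. FedAsynQ-ImAvg uses the importance weights

$$
\alpha_t^k(x)=\frac{(1-\eta)^{-N_{t-\tau,t}^k(x)}}{\sum_j(1-\eta)^{-N_{t-\tau,t}^j(x)}}.\tag{4}
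$$

### 4.3 Performance guarantees

**Theorem 2 (FedAsynQ-ImAvg and FedAsynQ-EqAvg).** *Suppose that Assumption 1 holds and*

$$
\tau\le\frac1{2\eta K},\qquad \eta\le\frac{K(1-\gamma)^4\varepsilon^2}{1350L},\qquad T\ge\frac{27\Lambda}{\mu_{\mathsf{avg}}(1-\gamma)}\Big(\frac1\eta+bL\Big).
$$

*Then, under either averaging rule, $\|Q_T-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$.*

**Linear speedup under both rules.** With the largest permitted $\eta$, the sample size per agent is

$$
\widetilde O\left(\frac1{K\mu_{\mathsf{avg}}(1-\gamma)^5\varepsilon^2}+\frac{K\tau+t_{\mathsf{mix}}}{\mu_{\mathsf{avg}}(1-\gamma)}\right).
$$

**Communication efficiency.** For small $\varepsilon$, taking $\tau=\lfloor1/(2\eta K)\rfloor$ gives $\widetilde O\big(K/(\mu_{\mathsf{avg}}(1-\gamma))\big)$ rounds. This holds for every $K$, whereas WJC obtain it for $K\gtrsim1/(1-\gamma)$.

**The original statements.** The next corollary recovers the parameter choices of WJC, including the logarithmic factors and burn-in costs. It follows by substitution (Appendix C). Let

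$$
\Gamma=\max\big\{1,\log^2((1-\gamma)^2\varepsilon)\big\},\qquad
\ell_0=\log\frac{|\mathcal X|KT}\delta,\qquad
\ell=\log(TK)\log\frac{|\mathcal X|T^2K}\delta .
$$

**Corollary 3 (Theorems 1–3 of WJC).** *Let $0<c_\eta\le10^{-4}$ and $c_T\ge162/c_\eta$. In each of the following cases, $\|Q_T-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$.*

*(i) FedSynQ is run with*

$$
\tau\le1+\frac1\eta\min\Big\{\frac{1-\gamma}{8\gamma},\frac1K\Big\},\qquad
\eta=\frac{c_\eta K(1-\gamma)^4\varepsilon^2}{\ell_0},\qquad
T\ge\frac{c_T\Gamma\ell_0}{K(1-\gamma)^5\varepsilon^2}.
$$

*(ii) Under Assumption 1, an asynchronous algorithm is run with $\tau\le\frac1{4\eta}\min\{\frac{1-\gamma}4,\frac1K\}$ and*

$$
\eta=\frac{c_\eta}\ell\min\Big\{\frac{K(1-\gamma)^4\varepsilon^2}{C},\eta_0\Big\},\qquad
T\ge\frac{c_T\Gamma\ell}{\mu_{\mathsf{avg}}(1-\gamma)}\Big(\frac C{K(1-\gamma)^4\varepsilon^2}+\frac1{\eta_0}\Big).
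$$

*For importance averaging, $C=1$ and $\eta_0=\min\{1/t_{\mathsf{mix}},1-\gamma,1/K\}$. For equal averaging, $C=C_{\mathsf{het}}$ and $\eta_0=\mu_{\mathsf{avg}}\min\{1-\gamma,1/K\}/t_{\mathsf{mix}}$.*

*Remark.* WJC leave implicit both $\eta\le1$ and the truncation at $1$ in $\Gamma$. The truncation matters only when $(1-\gamma)^2\varepsilon>1/e$, and it cannot be omitted. To see this, take $|\mathcal X|=K=\tau=1$, $T=2$, $\gamma=0$, $r=0$ and $Q_0=1$. The error is $(1-\eta)^T\ge1-\eta T$. Without the truncation, choosing $\delta$ to make the condition on $T$ tight gives $\eta T=O(\log^2\varepsilon)$. This is less than $1-\varepsilon$ for $\varepsilon$ close to $1$.

## 5 Analysis

We treat the three algorithms together, under the hypotheses of the relevant theorem. A *round* is the interval between two consecutive multiples of $\tau$.

### 5.1 Basic facts

By induction on (2)–(3), $0\le Q_t^k\le H$. Hence the local errors $\Delta_t^k=Q_t^k-Q^\star$ satisfy

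$$
\|V_t^k-V^\star\|\le\|\Delta_t^k\|\le H.\tag{5}
$$

In the asynchronous case $\eta\tau\le1/2$, so

$$
\tfrac12\le(1-\eta)^n\le1\qquad\text{for }0\le n\le\tau.\tag{6}
$$

Fix the samples, and with them all indicators and averaging weights. Given a common initial table $X_0$ and input tables $g_t^k$, consider the recursion

$$
X_{t+1/2}^k=(1-\eta I_t^k)X_t^k+\eta I_t^kg_t^k,\quad\text{followed by the averaging step (3).}\tag{7}
$$

Its solution is linear in $(X_0,g)$. At multiples of $\tau$ all agents hold the same table, and we drop the superscript. The next lemma, proved in Appendix B.1, says how quickly (7) forgets its past.

**Lemma 1.** *Let $u\le v\le t$ be nonnegative integers, with $u$ and $v$ multiples of $\tau$. Then $X_t^k(x)$ is a convex combination of $X_u(x)$ and the inputs $g_i^j(x)$ with $u\le i<t$ and $j\in[K]$. The weight of $X_u(x)$ is at most $\exp(-\eta\bar N_{u,v}(x)/2)$.*

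### 5.2 Proof of Theorems 1 and 2

**Step 1: error decomposition.** Define the sampling noise at the optimum,

$$
\xi_t^k(x)=\gamma I_t^k(x)\Big(V^\star\big(s_{t+1}^k(x)\big)-PV^\star(x)\Big).
$$

Let the *noise process* $W$ solve (7) with $W_0=0$ and inputs $\xi_t^k$. By (1), (2) and linearity,

$$
\Delta_t^k=W_t^k+D_t^k,
$$

where $D$ solves (7) with $D_0=\Delta_0$ and inputs $g_t^k(x)=\gamma(V_t^k-V^\star)(s_{t+1}^k(x))$. By (5), these inputs satisfy

$$
\|g_t^k\|\le\gamma\|\Delta_t^k\|.\tag{8}
$$

**Step 2: bounding the noise and the visit counts.** Set

$$
w=H\sqrt{\frac{3\eta L}{2K}}.
$$

The following three lemmas are proved in Appendices B.2–B.4.

**Lemma 2.** *For FedSynQ and for FedAsynQ-ImAvg, with probability at least $1-8\delta/9$, we have $\|W_t^k\|\le w$ for all $k$ and all integers $0\le t\le T$. For FedAsynQ-ImAvg, the same event also covers all half-integers $t\le T$.*

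**Lemma 3.** *Run both asynchronous algorithms on the same trajectories. On the event of Lemma 2, the noise process of FedAsynQ-EqAvg satisfies $\|W_t^k\|\le5w$ for all $k$ and all integers $0\le t\le T$.*

**Lemma 4.** *In the asynchronous case, let $m\ge8(1/\eta+bL)/\mu_{\mathsf{avg}}$ be an integer. Then $\mathbb P\{\bar N_{u,u+m}(x)<2/\eta\}\le e^{-L}$ for every $x$ and every $u\ge0$.*

We divide time into epochs of length $m$.

- In the synchronous case, $m$ is the least multiple of $\tau$ that is at least $2/\eta$. Since $\eta\tau\le2$, we have $m\le4/\eta$.
- In the asynchronous case, $m$ is the least multiple of $\tau$ allowed by Lemma 4. Since $\tau\le1/\eta$, we have $m\le9(1/\eta+bL)/\mu_{\mathsf{avg}}$.

Let $J=\lceil2H\Lambda\rceil\le3H\Lambda$. In both cases the hypothesis on $T$ gives $Jm\le T$.

Under synchronous sampling, $\bar N_{u,u+m}\equiv m\ge2/\eta$. Under asynchronous sampling, a union bound in Lemma 4 over entries and epochs costs at most $|\mathcal X|Te^{-L}\le\delta/9$. So for each of the three algorithms, with probability at least $1-\delta$,

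$$
\max_{k,\;0\le t\le T}\|W_t^k\|\le5w
\qquad\text{and}\qquad
\min_{x,\;0\le j<J}\bar N_{jm,(j+1)m}(x)\ge\frac2\eta,\tag{9}
$$

where $t$ ranges over integers.

**Step 3: solving a recursive relation.** Assume (9). The rest of the argument is deterministic. For $0\le j\le J$, let

$$
e_j=\max\big\{\|\Delta_t^k\|:\ k\in[K],\ t\in\{jm,\dots,T\}\big\}.
$$

Fix $j<J$ and $(j+1)m\le t\le T$. Apply Lemma 1 to $D$ with $u=jm$ and $v=(j+1)m$. The starting value satisfies $\|D_{jm}\|\le e_j+5w$ and receives a weight $\rho\le e^{-1}<1/2$. By (8), all the inputs are bounded by $\gamma e_j$. Therefore

$$
|D_t^k(x)|\le\rho(e_j+5w)+(1-\rho)\gamma e_j\le\frac{1+\gamma}2e_j+\frac52w.
$$

Adding the noise back gives

$$
e_{j+1}\le\frac{1+\gamma}2e_j+\frac{15}2w.
$$

Since $e_0\le H$ and $\frac{1+\gamma}2\le e^{-1/(2H)}$, iteration yields

$$
e_J\le He^{-J/(2H)}+15Hw\le\frac\varepsilon3+\frac\varepsilon2.
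$$

The last step uses $J\ge2H\Lambda$ and $\eta\le K\varepsilon^2/(1350H^4L)$. Every $Q_T^k$, and hence $Q_T$, is within $\varepsilon$ of $Q^\star$. ∎

## 6 Discussions

The factor $1/K$ in the sample complexity comes from one scalar recursion, (11) below, in which each sample enters with step size at most $2\eta/K$. Coverage and mixing are used only to count visits. Two questions remain outside this argument.

- *Longer rounds.* Both averaging rules have the same guarantee when $\eta\tau\le1/(2K)$, a range that contains the one in the asynchronous theorems of WJC. Their convergence experiment shows an advantage for importance averaging, but it has $\eta\tau\ge2.5$, so there is no conflict. The identity in (11) holds for every $\tau$ and may help to analyze that regime.
- *Dependence on the horizon.* We retain the factor $(1-\gamma)^{-5}$, whereas single-agent Q-learning achieves $(1-\gamma)^{-4}$ (Li et al., 2024). Our proof uses only the range of the noise, and a sharper bound would presumably have to use its variance.

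## Appendix A: Preliminaries

We use two standard facts, together with the inequality $e^{-y}\le1-y/2$ for $0\le y\le1$.

**Hoeffding's lemma** (Hoeffding, 1963). If $Y$ has mean zero and takes values in an interval of length $H$, then $\mathbb Ee^{\theta Y}\le e^{\theta^2H^2/8}$ for every real $\theta$.

**Geometric mixing** (Levin and Peres, 2017, Sections 4.4–4.5). Suppose a finite Markov chain has mixing time at most $t_{\mathsf{mix}}$. From any initial state, its law after $n\,t_{\mathsf{mix}}$ steps is within total variation distance $2^{-n}$ of the stationary distribution. This follows from submultiplicativity of the largest distance between two rows of the $t$-step transition matrix, and does not need irreducibility.

Let $\mathcal F_t$ be generated by all $x_u^k$ with $u\le t$ in the asynchronous case, and by all $s_u^k(x)$ with $u\le t$ in the synchronous case. Both $I_t^k$ and $W_t^k$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variables $\xi_t^1(x),\dots,\xi_t^K(x)$ are independent and centered, and each lies in an interval of length $H$. Hence, for $\mathcal F_t$-measurable coefficients $c_1,\dots,c_K$,

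$$
\mathbb E\Big[\exp\Big(\theta\sum_kc_k\xi_t^k(x)\Big)\,\Big|\,\mathcal F_t\Big]\le\exp\Big(\kappa\sum_kc_k^2\Big),\qquad\text{where }\kappa=\frac{\theta^2H^2}8.\tag{10}
$$

## Appendix B: Proofs of the lemmas

In each proof we fix an entry $x$ and omit it from the notation. For a round $[u,u+\tau)$, we write $\alpha^k$ for the weights used at its end, and

$$
q_k=(1-\eta)^{N_{u,u+\tau}^k},\qquad \bar q=\frac1K\sum_kq_k.
$$

### B.1 Proof of Lemma 1

Every operation in (7) is a convex combination, which proves the first claim.

A complete round multiplies the weight of $X_u$ by $\sum_k\alpha^kq_k$. A final incomplete round multiplies it by at most $1$. The sum $\sum_k\alpha^kq_k$ is the arithmetic mean of the $q_k$ under equal weights and their harmonic mean under (4). In both cases it is at most $\bar q$.

Let $N^k$ be the counts of the round and $\bar N$ their average. In the asynchronous case $q_k\le e^{-\eta N^k}\le1-\eta N^k/2$, so $\bar q\le e^{-\eta\bar N/2}$. In the synchronous case $\bar q=(1-\eta)^\tau\le e^{-\eta\bar N}$. Multiplying over the rounds in $[u,v)$ proves the second claim. ∎

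### B.2 Proof of Lemma 2

**Step 1: the weighted average is a moving average.** Consider importance averaging. For an integer $t$, let $u=\tau\lfloor t/\tau\rfloor$ and define

$$
z_t^k=(1-\eta)^{-N_{u,t}^k},\qquad \hat z_t^k=(1-\eta)^{-N_{u,t+1}^k},\qquad \bar W_t=\frac{\sum_kz_t^kW_t^k}{\sum_kz_t^k}.
$$

For every $t$,

$$
\bar W_{t+1}=\frac{\sum_k\hat z_t^kW_{t+1/2}^k}{\sum_k\hat z_t^k}.
$$

If $\tau$ does not divide $t+1$, this is the definition of $\bar W_{t+1}$. If it does, then by (4) the right side is the value that every agent receives from the server.

Since $(1-\eta I_t^k)\hat z_t^k=z_t^k$, the local update gives

$$
\hat z_t^kW_{t+1/2}^k=z_t^kW_t^k+\eta I_t^k\hat z_t^k\xi_t^k,\qquad \hat z_t^k=z_t^k+\eta I_t^k\hat z_t^k.
$$

Put $\beta_t^k=\eta I_t^k\hat z_t^k/\sum_j\hat z_t^j$ and $\beta_t=\sum_k\beta_t^k$. Sum both identities over $k$ and divide by $\sum_j\hat z_t^j$ to obtain

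$$
\bar W_{t+1}=(1-\beta_t)\bar W_t+\sum_k\beta_t^k\xi_t^k,\qquad 0\le\beta_t^k\le\frac{2\eta}K,\qquad\beta_t\le\eta\le1.\tag{11}
$$

The bound on $\beta_t^k$ holds because $1\le\hat z_t^k\le2$ by (6). Each $\beta_t^k$ is $\mathcal F_t$-measurable.

For FedSynQ, (11) holds directly with $\bar W_t=\frac1K\sum_kW_t^k$ and $\beta_t^k=\eta/K$.

**Step 2: the exponential moment of the average.** Fix a real $\theta$. By (10), the bound $\sum_k(\beta_t^k)^2\le2\eta\beta_t/K$, and convexity of the exponential,

$$
\begin{aligned}
\mathbb E\big[e^{\theta\bar W_{t+1}}\mid\mathcal F_t\big]
&\le\exp\Big((1-\beta_t)\,\theta\bar W_t+\beta_t\,\frac{2\kappa\eta}K\Big)\\
&\le(1-\beta_t)e^{\theta\bar W_t}+\beta_te^{2\kappa\eta/K}\\
&\le e^{\theta\bar W_t}+e^{2\kappa\eta/K}.
\end{aligned}
$$

The last line no longer involves the random step sizes. Take expectations, sum over time starting from $\bar W_0=0$, and average the bounds for $\theta$ and $-\theta$. This gives

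$$
\mathbb E\cosh(\theta\bar W_t)\le2Te^{2\kappa\eta/K}\qquad\text{for }0\le t\le T.\tag{12}
$$

**Step 3: from the average to each agent.** At a multiple of $\tau$ we have $W_t^k=\bar W_t$. By (10), each local update satisfies

$$
\mathbb E\big[\cosh(\theta W_{t+1/2}^k)\mid\mathcal F_t\big]\le e^{\kappa\eta^2}\cosh\big(\theta(1-\eta I_t^k)W_t^k\big)\le e^{\kappa\eta^2}\cosh(\theta W_t^k).
$$

A value at an integer time is at most $\tau-1$ local updates past the latest synchronization. A value at a half-integer time is at most $\tau$ updates past it. For all values named in the lemma, the hypothesis on $\tau$ bounds this number by $1/(\eta K)$. Together with (12),

$$
\mathbb E\cosh(\theta W_t^k)\le2Te^{3\kappa\eta/K}=2T\exp\Big(\frac{\theta^2w^2}{4L}\Big).
$$

Markov's inequality with $\theta=2L/w$ gives

$$
\mathbb P\{|W_t^k|>w\}\le2e^{-2L}\cdot2Te^{L}=4Te^{-L}.
$$

There are at most $2T$ nonzero times, $K$ agents and $|\mathcal X|$ entries. The total failure probability is at most $8|\mathcal X|KT^2e^{-L}=8\delta/9$. ∎

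### B.3 Proof of Lemma 3

Let $W$ and $\widetilde W$ be the noise processes under importance and equal averaging, respectively, and let $G=\widetilde W-W$. The two processes have the same inputs, so a local update multiplies $G^k$ by $1-\eta I_t^k$. It therefore suffices to prove $|G_u|\le4w$ at the multiples $u\le T$ of $\tau$.

Let $\alpha^k$ be the importance weights of the round $[u,u+\tau)$. Then

$$
G_{u+\tau}=\bar q\,G_u+\sum_k\Big(\frac1K-\alpha^k\Big)W_{u+\tau-1/2}^k.
$$

By (4) and (6),

$$
\alpha^k-\frac1K\le\frac1{Kq_k}-\frac1K\le\frac{2(1-q_k)}K.
$$

The numbers $\alpha^k-1/K$ sum to zero, so their absolute values sum to twice the sum of their positive parts. This is at most $4(1-\bar q)$. On the event of Lemma 2 we conclude that

$$
|G_{u+\tau}|\le\bar q\,|G_u|+(1-\bar q)\,4w.
$$

Since $G_0=0$, induction gives $|G_u|\le4w$. ∎

### B.4 Proof of Lemma 4

Write $\mu=\mu_{\mathsf{avg}}$ and $\bar I_t=\frac1K\sum_kI_t^k\in[0,1]$. By geometric mixing and the choice of $b$, we have $\mathbb E[I_t^k\mid\mathcal F_{t-b}]\ge\mu^k(x)-\mu/2$ for $t\ge b$. Averaging over $k$ gives $\mathbb E[\bar I_t\mid\mathcal F_{t-b}]\ge\mu/2$, and so

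$$
\mathbb E\big[e^{-\bar I_t}\mid\mathcal F_{t-b}\big]\le1-\frac\mu4\le e^{-\mu/4}.
$$

Let $n=\lfloor m/b\rfloor-1$, and put $S_i=\sum_{p=1}^n\bar I_{u+i+pb}$ for $0\le i<b$. Successive conditioning gives $\mathbb Ee^{-S_i}\le e^{-n\mu/4}$. The sums $S_i$ use disjoint sets of times in $[u,u+m)$, so $\bar N_{u,u+m}\ge\sum_iS_i$. By convexity,

$$
\mathbb Ee^{-\bar N_{u,u+m}/b}\le\frac1b\sum_i\mathbb Ee^{-S_i}\le e^{-n\mu/4}.
$$

The hypothesis on $m$ gives

$$
\frac{n\mu}4\ge\frac{m\mu}{4b}-\frac12\ge\frac2{\eta b}+L.
$$

Markov's inequality now yields $\mathbb P\{\bar N_{u,u+m}<2/\eta\}\le e^{2/(\eta b)-n\mu/4}\le e^{-L}$. ∎

## Appendix C: Proof of Corollary 3

The conditions on $\tau$ imply those of Theorems 1 and 2. Also, $\Lambda\le\log3+\sqrt\Gamma\le3\Gamma$. It remains to check the conditions on $\eta$ and $T$.

**Case (i).** Multiplying the conditions on $\eta$ and $T$ gives $\eta T\ge162H\Gamma\ge12H\Lambda$. In particular $T\ge2$, so $L\le6\ell_0$. Since $6c_\eta\le1/1350$, Theorem 1 applies.

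**Case (ii).** For both rules, $C\ge1$ and $\eta_0\le1/t_{\mathsf{mix}}$. Since $\min\{A,B\}(1/A+1/B)\ge1$ for positive $A$ and $B$,

$$
\eta T\ge\frac{162H\Gamma}{\mu_{\mathsf{avg}}}\ge\frac{54H\Lambda}{\mu_{\mathsf{avg}}}.\tag{13}
$$

In particular $T\ge2/\mu_{\mathsf{avg}}\ge2$, which gives

$$
b\le3t_{\mathsf{mix}}\log(TK),\qquad L\le3\log\frac{|\mathcal X|T^2K}\delta\le5\ell.
$$

The condition on $\eta$ in Theorem 2 follows from $5c_\eta\le1/1350$. Moreover, $\eta bL\le9\eta\,t_{\mathsf{mix}}\ell\le9c_\eta\le1$. Thus $1/\eta+bL\le2/\eta$, and (13) implies the condition on $T$. Theorem 2 applies. ∎
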